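# PAC Learnability under Withheld Graph Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph explanation is a subgraph that nearly determines the label of its host graph. Zheng et al. (2024) bounded the sample complexity of learning from explained examples in terms of an explanation-assisted VC dimension $d$, and showed that the gain over empirical risk minimization (ERM) can be unlimited. This work asks how much of the gain survives against the best rule that never sees an explanation. Suppose that the explanations have expected size $s$, that node features take $q$ values, and that invariance holds up to error $\zeta<\epsilon$. It is shown that, at constant confidence and whenever $d$ is not exponentially large in $s/(\epsilon-\zeta)$, the optimal worst-case sample complexity without explanations is

$$\Theta\left(\frac{ds}{(\epsilon-\zeta)^2}\,\ln\frac{qs}{\epsilon-\zeta}\right).$$

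The upper bound holds for every hypothesis class, including those of infinite VC dimension, and for arbitrarily large graphs. If every explanation has size at most $s$ and $\zeta\le\epsilon/2$, then the cost of withholding explanations is only additive: $O(d/\epsilon^2+ds\ln(2qs)/\epsilon)$ samples suffice, and neither term can be reduced. The upper bounds rest on a new uniform convergence inequality, in which the error charged to each explanation is capped.

## 1. Introduction

In many graph classification tasks, the label is decided by a small part of the input, such as a functional group in a molecule. Explainers for graph neural networks search for this part (Ying et al., 2019; Luo et al., 2020), and a domain expert can mark it while a dataset is being compiled. Such annotations are expensive, so it is natural to ask how many labeled graphs they can replace.

Zheng et al. (2024) gave a PAC formulation of learning from explained examples. They introduced an explanation-assisted VC dimension $d$ and a rule called EA-ERM, for which they state the sample complexity bound $O((d\log^2d+\ln(1/\delta))/\epsilon^2)$ when the invariance error satisfies $\zeta\le\epsilon/32$ (their Theorem 3.5). In their Example 3.4, $d=2$ while the usual VC dimension is infinite. They conclude that explanations can reduce sample complexity by an arbitrary amount.

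That example defeats ERM, but it does not defeat every rule that lacks explanations. Its label records whether the graph contains a triangle, and a rule that tries small motifs will soon find this out. The proper benchmark is therefore a rule that knows that small explanations exist but is never shown one. We determine the sample complexity of this benchmark. It is governed by the explanation size $s$, which is part of Zheng et al.'s definition of an explainer but does not enter their bound.

The contributions of this paper are:

- To prove that uniform convergence holds at a rate governed by $d$, once the error on each explanation is capped. (Proposition 3.1)
- To give a rule that repairs the output of ERM without seeing any explanation, and to bound its sample complexity for all $\zeta<\epsilon$. For small explanations, the bound improves on the one that Zheng et al. state *with* explanations. (Theorems 3.3 and 3.4)
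- To construct graphs on which no explanation-agnostic rule does better, up to a constant factor. (Example 4.1 and Theorem 4.2)
- To deduce that explanations of size at most $s$ never save more than a factor $O(1/\epsilon+s\ln(2qs))$, and that they can save a factor $\Omega(s\ln(qs))$. (Corollary 4.3)

## 2. Preliminaries

Labels are binary throughout. The symbols $c$ and $C$ denote positive absolute constants that may change from line to line.

### 2.1 The Classification Problem

Graphs are finite, simple and nonempty, and each vertex has a feature in $[q]=\{1,\dots,q\}$. Graphs without features correspond to $q=1$. Isomorphic graphs are identified. We write $M\subseteq g$ if $g$ contains a copy of $M$ with matching features. All results hold whether or not copies are required to be induced.

The *size* $|M|$ is the number of edges of $M$ plus its number of isolated vertices. Zheng et al. count only edges, so the two notions agree for explanations without isolated vertices.

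A classification problem is a distribution $P$ of a graph and its label, $(G,Y)$. For a classifier $h$, let $err_P(h)=P(h(G)\ne Y)$, and let $err_{\mathcal T}(h)$ be its error rate on a training set $\mathcal T$. Training sets are drawn i.i.d. from $P$.

### 2.2 Explainers and Perturbation Invariance

The next three definitions are from Zheng et al. (2024).

**Definition 2.1 (Explainer).** An explainer $\Psi$ assigns an induced subgraph $\Psi(g)$ to each graph $g$ in its domain. It satisfies *Condition 1*: for $g,g'$ in the domain, $\Psi(g)\subseteq g'$ implies $\Psi(g')=\Psi(g)$.

For $P$ supported on the domain of $\Psi$, let $p_M=P(\Psi(G)=M)$ and $\theta_M=P(Y=1\mid\Psi(G)=M)$. Sums involving these quantities run over the $M$ with $p_M>0$.

**Definition 2.2 (Invariance).** Such a problem is $(\Psi,\zeta)$-invariant if $\sum_M2p_M\theta_M(1-\theta_M)\le\zeta$.

Let $y_M^*$ be a most likely label given $\Psi(G)=M$, and put

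$$\nu_M=P(\Psi(G)=M,\ Y\ne y_M^*),\qquad err_M(h)=P(\Psi(G)=M,\ h(G)\ne Y).$$

Since $\min(\theta,1-\theta)\le2\theta(1-\theta)$, invariance gives $\sum_M\nu_M\le\zeta$.

**Definition 2.3 (Explanation-Assisted VC Dimension).** $VC_{EA}(\mathcal H,\Psi)$ is the largest size of a set of graphs that have pairwise distinct explanations and are shattered by $\mathcal H$.

### 2.3 Explanation-Agnostic Learning Rules

A rule *learns* a family of problems from $m$ samples if, for each $P$ in the family, its output $f$ satisfies

$$err_P(f)\le\inf_{h\in\mathcal H}err_P(h)+\epsilon$$

with probability at least $1-\delta$. Rules may be randomized. The output of EA-ERM need not belong to $\mathcal H$, and we give all rules the same freedom.

The explanation-assisted sample complexity $m_{EA}(\epsilon,\delta,\zeta;\mathcal H,\Psi)$ is the least $m$ from which a rule with access to $\Psi$ learns all $(\Psi,\zeta)$-invariant problems. A rule is *explanation-agnostic* if it receives only labeled graphs and does not know $\Psi$. This includes any pipeline that first trains an explainer on the labeled graphs and then uses it for data augmentation.

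**Definition 2.4 (Explanation-Agnostic Sample Complexity).** Let $d,s\ge1$ be integers. Consider all problems that are $(\Psi,\zeta)$-invariant for some explainer $\Psi$ with

$$VC_{EA}(\mathcal H,\Psi)\le d\qquad\text{and}\qquad\mathbb E|\Psi(G)|\le s.$$

Then $m_{AG}(\epsilon,\delta,\zeta;\mathcal H,d,s)$ is the least $m$ from which a single explanation-agnostic rule learns this family. We define $m_{AG}^{\max}$ in the same way, with the stronger requirement that $|\Psi(G)|\le s$ almost surely.

We omit arguments that are clear from context, and write $\gamma\triangleq\epsilon-\zeta$.

## 3. PAC Learnability of Explanation-Agnostic Learners

This section proves the upper bounds. A class with small $VC_{EA}$ may shatter infinitely many graphs that share an explanation, so its training error need not control $err_P(h)=\sum_Merr_M(h)$. The first result shows that capping the terms of this sum restores control. The price is $O(d)$ times the cap, however many explanations there are.

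**Proposition 3.1 (Capped Uniform Convergence).** *Let $VC_{EA}(\mathcal H,\Psi)\le d$ with $d\ge1$, let $P$ be supported on the domain of $\Psi$, and let $r>0$. With probability at least $1-\delta$ over a training set $\mathcal T$ of size $n$, every $h\in\mathcal H$ satisfies*

$$\sum_M\min\{err_M(h),r\}\le err_{\mathcal T}(h)+C\left(dr+\sqrt{\frac{d+\ln(1/\delta)}{n}}\right).$$

See Appendix A.1 for the proof. Its combinatorial core is that, on any finite sample, $\mathcal H$ splits into quasi-polynomially many subclasses, each of which varies on at most $2d$ explanations.

The proposition suggests running ERM and then reducing the error on each explanation $M$ to about $\nu_M+r$. The repair must work without knowing which motifs are explanations. It must also cost nothing per explanation left alone, since there may be arbitrarily many of those. The following variant of Winnow (Littlestone, 1988) meets both requirements.

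**Definition 3.2 (Motif-Repaired ERM (MR-ERM)).** The parameters are a number $L>0$ and positive weights $\pi(M)$ on graphs, of total at most $1$. Put

$$b_M=\ln\frac{e}{\pi(M)},\qquad\eta_M=\frac{b_M}{L}.$$

Split the training set into three parts $\mathcal T_1,\mathcal T_2,\mathcal T_3$ of size $n$.

1. **Fit.** Choose $h\in\mathcal H$ minimizing $err_{\mathcal T_1}$.
2. **Repair.** A *patch* is a pair $(M,y)$ with $\eta_M\le1/2$ and $y\in\{0,1\}$. It has initial weight $\pi(M)$, and it *fires* on $g$ if $M\subseteq g$ and $h(g)\ne y$. Process the examples $(g_t,y_t)$ of $\mathcal T_2$ in order. Let $V_t(g)$ be the total weight, before round $t$, of the patches that fire on $g$. In round $t$, multiply the weight of each patch $(M,y)$ that fires on $g_t$ by $1+\xi_t\eta_M$, where
$$\xi_t=\begin{cases}-1&\text{if }h(g_t)=y_t,\\ +1&\text{if }h(g_t)\ne y_t\text{ and }V_t(g_t)<1,\\ 0&\text{otherwise.}\end{cases}$$
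3. **Round.** Let $\overline V(g)=\frac1n\sum_t\min\{1,V_t(g)\}$. For $\tau\in[0,1]$, let $f_\tau$ differ from $h$ exactly where $\overline V>\tau$. Output a classifier $f_\tau$ minimizing $err_{\mathcal T_3}$.

**Theorem 3.3 (Error of MR-ERM).** *Let $\mathcal H,\Psi,P,d$ be as in Proposition 3.1. Put $\beta_M=(1+2\eta_M)\nu_M$ if $\eta_M\le1/2$, and $\beta_M=p_M$ otherwise. With probability at least $1-\delta$, the output $f$ of MR-ERM satisfies*

$$err_P(f)\le\inf_{h'\in\mathcal H}err_P(h')+\sum_M\beta_M+C\left(\frac{dL}{n}+\sqrt{\frac{d+\ln(1/\delta)}{n}}\right).$$

This is proved in Appendix A.2. Weights that depend only on the size of a motif give the main upper bound.

**Theorem 3.4 (Sample Complexity without Explanations).** *For every class $\mathcal H$, all $0\le\zeta<\epsilon<1$ and all $\delta\in(0,1)$,*

$$m_{AG}\le C\,\frac{ds\ln(2qs/\gamma)+\ln(1/\delta)}{\gamma^2},\qquad m_{AG}^{\max}\le C\,\frac{d+\epsilon\,ds\ln(2qs)+\ln(1/\delta)}{\gamma^2}.$$

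This is proved in Appendix A.3. Suppose, for instance, that all explanations have size at most $s$, that $s\ln(2qs)\le1/\epsilon$, and that $\zeta\le\epsilon/2$. Then $O((d+\ln(1/\delta))/\epsilon^2)$ unexplained examples suffice. This improves on the explanation-assisted bound of Zheng et al., both in the dependence on $d$ and in the range of $\zeta$. The comparison concerns samples only, since MR-ERM may maintain exponentially many patches.

## 4. Lower Bounds and the Value of Explanations

This section shows that Theorem 3.4 is tight. We build a set of about $v\log_2(qv)$ graphs, every labeling of which is explained by just two motifs of size $O(v)$. Two explained examples with different labels reveal the whole labeling, whereas an unexplained example reveals one bit of it.

**Example 4.1.** Fix an integer $v\ge2$. The *frame* consists of a path $x_0x_1\cdots x_{3v+3}$, the chord $x_0x_2$, and a hub adjacent to every $x_i$. All its vertices have feature $1$, and it has $6v+8$ edges.

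Let $U=[v]\times[q]$. For $i\in[2v]$ and $u=(j,a)\in U$, the *connector* $(i,u)$ is a new vertex with feature $a$, adjacent to $x_{i+2}$ and $x_{2v+3+j}$. For $S\subseteq[2v]\times U$, let $\Gamma(S)$ be the frame together with the connectors in $S$.

A *tag* is a set $T\subseteq\{v+1,\dots,2v\}\times U$ with exactly one element for each first coordinate. There are $(qv)^v$ tags. Given $4\le d\le(qv)^v$, choose $k=\lfloor d/2\rfloor-1$ of them.

Let $\ell=\lfloor\log_2(qv)\rfloor$, and identify $\{0,1\}^\ell$ with a subset of $U$. For each chosen tag $T$, each $(i,j)\in[v]\times[\ell]$, and each matrix $A\in\{0,1\}^{v\times\ell}$ with rows $A_1,\dots,A_v$, define

$$g_{T,i,j}=\Gamma\big(T\cup\{(i',u)\in[v]\times\{0,1\}^\ell:\ i'\ne i\text{ or }u_j=1\}\big),$$

$$M_{T,A}=\Gamma\big(T\cup\{(i',A_{i'}):\ i'\in[v]\}\big).$$

Each $g_{T,i,j}$ is connected and has $O(qv^2)$ vertices. Each $M_{T,A}$ is connected and has $10v+8\le14v$ edges. Appendix A.4 shows that

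$$M_{T',A}\subseteq g_{T,i,j}\iff T'=T\text{ and }A_{ij}=1.\tag{1}$$

Now label the $kv\ell$ graphs $g_{T,i,j}$ arbitrarily, and let $A(T)$ be the matrix of labels with tag $T$. Explain $g_{T,i,j}$ by $M_{T,A(T)}$ if its label is $1$, and by $M_{T,\mathbf 1-A(T)}$ if its label is $0$, where $\mathbf 1$ is the all-ones matrix. By (1), each graph contains exactly one of these $2k$ motifs, namely its own explanation. Hence Condition 1 holds, and the explanation determines the label.

Let $\mathcal H_{all}$ be the class of all graph classifiers, as in Example 3.4 of Zheng et al.

**Theorem 4.2 (Lower Bounds).** *Let $s\ge28$, $d\ge4$, $0\le\zeta<\epsilon\le1/48$ and $\delta<1/4$.*

*(i) If $d\le(qv)^v$ for $v=\lfloor s/(140\gamma)\rfloor$, then $m_{AG}(\mathcal H_{all})\ge c\,ds\ln(qs/\gamma)/\gamma^2$.*

*(ii) If $d\le(qv)^v$ for $v=\lfloor s/14\rfloor$, then $m_{AG}^{\max}(\mathcal H_{all})\ge c\,ds\ln(qs)/\gamma$.*

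*(iii) If $d\lceil\epsilon^{-3}\rceil\le(qv)^v$ for $v=\lfloor s/14\rfloor$, then there are $\mathcal H$ and $\Psi$, with $VC_{EA}(\mathcal H,\Psi)=d$ and all explanations of size at most $s$, such that $m_{AG}^{\max}(\mathcal H)\ge m_{EA}(\mathcal H,\Psi)\ge cd/\epsilon^2$.*

See Appendix A.4 for the proof. The conditions on $d$ ensure that there are enough motifs of the permitted size. Part (iii) transfers the deterministic-label lower bound of Ben-David and Urner (2014) to small graphs, and is included to complete the comparison.

Take $\delta=1/5$. Under the assumptions of (i), Theorems 3.4 and 4.2 give

$$\sup_{\mathcal H}m_{AG}=\Theta\left(\frac{ds}{(\epsilon-\zeta)^2}\ln\frac{qs}{\epsilon-\zeta}\right).\tag{2}$$

Under the assumptions of (iii), and for $\zeta\le\epsilon/2$, they give

$$\sup_{\mathcal H}m_{AG}^{\max}=\Theta\left(\frac d{\epsilon^2}+\frac{ds\ln(qs)}{\epsilon}\right).\tag{3}$$

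The first term in (3) is needed even when $\Psi$ is known. So if $s\ln(qs)\le1/\epsilon$ in this regime, explanations improve the worst case by at most a constant factor. The gain can also be bounded for each class separately.

**Corollary 4.3 (Largest Gain from Explanations).** *Let $\epsilon\le1/48$, $\zeta\le\epsilon/2$ and $\delta=1/5$. Let $\mathcal H$ be any class, and let $\mathcal E$ be any family of explainers whose explanations have size at most $s$. Suppose that $2\le\sup_{\Psi\in\mathcal E}VC_{EA}(\mathcal H,\Psi)<\infty$. Then one explanation-agnostic rule learns all problems that are $(\Psi,\zeta)$-invariant for some $\Psi\in\mathcal E$ from*

$$C\left(\frac1\epsilon+s\ln(2qs)\right)\sup_{\Psi\in\mathcal E}m_{EA}(\mathcal H,\Psi)$$

*samples. For $\zeta=0$ and every $s\ge28$, some pair $(\mathcal H,\mathcal E)$ requires a factor of at least $c\,s\ln(qs)$.*

This is proved in Appendix A.5. The two factors match when $s\ln(qs)\ge1/\epsilon$. At fixed accuracy, an unlimited gain thus requires unlimited explanation size or an unlimited feature alphabet, and either one suffices. In particular, letting $q\to\infty$ in Example 4.1 gives a family with real-valued features, $d=4$ and $s=28$ that EA-ERM learns from $O(1/\epsilon)$ samples. No explanation-agnostic rule learns it from any finite number.

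## 5. Additional Related Work

**Learning under Invariances.** The closest earlier result is Theorem 3 of Shao et al. (2022), whose VC dimension across orbits is the precursor of $VC_{EA}$. They show that a rule that knows nothing about the transformation group needs $\Omega(VC(\mathcal H)/\epsilon)$ samples, by splitting a shattered set into two hidden orbits. Example 4.1 uses their splitting idea. Their orbits are arbitrary sets, whereas ours must be cut out by small subgraphs, which is what makes matching upper bounds possible. Soleymani et al. (2026) study regression under an unknown subgroup of a known finite group.

**Privileged Information.** Pukdee et al. (2023) treat explanations as constraints on the hypothesis class. Sharoni and Sabato (2023) prove capacity limits for privileged ERM, and Bokov et al. (2026) compare PAC-Bayes bounds with and without privileged information. We know of no earlier minimax bound for withheld subgraph explanations.

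**Partial Concept Classes.** The theory of Alon et al. (2021) can be applied to our problem as follows. Restrict each $h$ to the graphs $g$ with $|\Psi(g)|\le t$ and $h(g)=y^*_{\Psi(g)}$. Every labeling of a set shattered by these partial concepts is described by $d$ labeled motifs, so their VC dimension is $O(dt\ln(2qt))$. Up to logarithms, this route gives $ds/\gamma^3$ in place of (2), and $ds/\epsilon^2$ in place of (3). It therefore loses a polynomial factor in both cases.

Lemma A.1 borrows from Alon et al. (2021) the idea of using the number of shattered sets as a potential. Here the usual halving inequality fails, and a weaker one holds outside a few exceptional explanations. Lemma A.2 follows the random extraction argument of Dudley (1978). Alon et al. (2026) give related covering bounds for partial classes.

**Sleeping Experts.** Patches are specialists in the sense of Freund et al. (1997). Their update combines Winnow with individual learning rates (Gaillard et al., 2014) and a protected default predictor (Sani et al., 2014). Tosh and Hsu (2022) and Okoroafor (2026) use sleeping experts for multi-group learning, with bounds that depend on the complexity of $\mathcal H$ itself, which may be infinite here.

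## 6. Conclusion

The cost of withholding subgraph explanations was determined up to constant factors, for binary labels and under Condition 1. With a bound on expected size, as in the model of Zheng et al., the result covers every $\zeta<\epsilon$. With a bound on maximum size, the cost was shown to be additive for $\zeta\le\epsilon/2$. In the latter model, our bounds leave a gap as $\zeta$ approaches $\epsilon$. The lower bounds were proved at constant confidence, and the optimal dependence on very small $\delta$ was not settled.

## A. Proofs

### A.1 Proof of Proposition 3.1

Let a set $X$ be partitioned into *cells*. A subset is *rainbow* if it has at most one point in each cell. The *rainbow dimension* of $\mathcal F\subseteq\{0,1\}^X$ is the largest size of a rainbow set that $\mathcal F$ shatters. When $\mathcal F$ is restricted to a sample, repeated points are treated as distinct points of the same cell. This does not increase the rainbow dimension.

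**Lemma A.1 (Decomposition).** *Let $|X|=k\ge d\ge1$, and let $\mathcal F\ne\emptyset$ have rainbow dimension at most $d$. Then $\mathcal F$ can be partitioned into at most $\exp(4d\ln^2(ek/d))$ parts so that, in each part, all functions agree outside a common set of at most $2d$ cells.*

*Proof.* For $\mathcal B\subseteq\mathcal F$, let $\mathcal S(\mathcal B)$ be the family of rainbow sets shattered by $\mathcal B$, and let $\Phi(\mathcal B)=|\mathcal S(\mathcal B)|$. The empty set is shattered exactly when $\mathcal B\ne\emptyset$. In that case,

$$1\le\Phi(\mathcal B)\le\sum_{i\le d}\binom ki\le(ek/d)^d.$$

Call a cell *busy* for a nonempty $\mathcal B$ if it meets more than half of the sets in $\mathcal S(\mathcal B)$. Each of these sets meets at most $d$ cells, so at most $2d$ cells are busy.

Let $x$ lie in a cell that is not busy, and put $\mathcal B_y=\{f\in\mathcal B:f(x)=y\}$. We claim that

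$$\Phi(\mathcal B_0)+\Phi(\mathcal B_1)\le\tfrac32\Phi(\mathcal B).\tag{4}$$

Let $\mathcal U$ and $\mathcal I$ be the union and the intersection of $\mathcal S(\mathcal B_0)$ and $\mathcal S(\mathcal B_1)$. The left side of (4) equals $|\mathcal U|+|\mathcal I|$. At most $\Phi(\mathcal B)/2$ members of $\mathcal I$ meet the cell of $x$. For every other $A\in\mathcal I$, the set $A\cup\{x\}$ is rainbow, is shattered by $\mathcal B$, and is shattered by neither $\mathcal B_y$. Hence there are at most $\Phi(\mathcal B)-|\mathcal U|$ such sets $A$. This proves (4).

By (4), we may *mark* one value $y$ for which $\Phi(\mathcal B_y)\le\frac34\Phi(\mathcal B)$.

Now build a decision tree with root $\mathcal F$. A node $\mathcal B$ is a leaf if every point not yet queried on its path lies in a cell that is busy for $\mathcal B$. Otherwise, query a new point outside those cells, mark a value as above, and take the nonempty classes $\mathcal B_y$ as children. The leaves partition $\mathcal F$, and the functions in a leaf agree outside its busy cells.

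Each path from the root has at most $k$ edges. Since $\Phi$ never increases along the path and $1/\ln(4/3)<4$, at most $\mu=4d\ln(ek/d)$ of these edges are marked. The positions of the marked edges determine the leaf, because exactly one of two diverging paths takes the marked edge. The number of leaves is therefore at most

$$\sum_{i\le\mu}\binom ki\le(k/d)^\mu(1+d/k)^k\le(k/d)^\mu e^d\le(ek/d)^\mu.\qquad\square$$

For an integer $K\ge1$, define the capped distance

$$\rho_K(f,f')=\sum_{\text{cells }Z}\min\big\{K,\ |\{x\in Z:f(x)\ne f'(x)\}|\big\}.$$

**Lemma A.2 (Packing).** *Let $|X|=N$, let $\mathcal F$ have rainbow dimension at most $d$, and let $4dK\le t\le N$. If $\mathcal W\subseteq\mathcal F$ is nonempty and has pairwise distances $\rho_K>t$, then $\ln|\mathcal W|\le Cd\sqrt{N/t}$.*

*Proof.* Draw $k=\lceil8(N/t)(d+\ln|\mathcal W|)\rceil$ independent uniform points of $X$. Fix distinct $f,f'\in\mathcal W$. They disagree on a set $D$ of more than $t$ points that has at most $K$ points in each cell.

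As long as the draws have hit $D$ in at most $2d$ cells, the next draw hits $D$ in a new cell with probability at least $(t-2dK)/N\ge p$, where $p=t/(2N)$. So the probability that $D$ is hit in at most $2d$ cells is at most

$$\Pr\big(\mathrm{Bin}(k,p)\le2d\big)\le2^{2d}(1-p/2)^k\le e^{2d-kt/(4N)}\le|\mathcal W|^{-2}.$$

The first inequality is Markov's inequality for $2^{-\mathrm{Bin}(k,p)}$.

By a union bound, there is a sample on which every two members of $\mathcal W$ disagree in more than $2d$ cells. Their restrictions then lie in different parts of Lemma A.1, so $\ln|\mathcal W|\le4d\ln^2(ek/d)$.

Put $u=1+\ln|\mathcal W|/d$. Since $k/d\le9uN/t$,

$$u\le1+4\ln^2(9euN/t)\le C(uN/t)^{1/3}.$$

Rearranging gives $u\le C\sqrt{N/t}$. $\square$

We now prove the proposition. Partition the labeled graphs $(g,y)$ into cells according to $\Psi(g)$. The class $\mathcal F$ of losses $f(g,y)=\mathbb 1(h(g)\ne y)$, for $h\in\mathcal H$, has rainbow dimension at most $d$. Write $a_M(f)=err_M(h)$. For a sample $z_1,\dots,z_n$, let

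$$\Xi=\sup_{f\in\mathcal F}\Big[\sum_M\min\{a_M(f),r\}-\frac1n\sum_if(z_i)\Big].$$

Changing one sample point changes $\Xi$ by at most $1/n$. By McDiarmid's inequality, it suffices to show that

$$\mathbb E\,\Xi\le C\big(dr+\sqrt{d/n}\big).\tag{5}$$

This is trivial if $n<d$, so let $n\ge d$. Replacing $r$ by $\lceil nr+\sqrt{n/d}\,\rceil/n$ does not decrease $\Xi$, and increases $dr$ by at most $2\sqrt{d/n}$. We may therefore assume that $R=nr$ is an integer with $R\ge\sqrt{n/d}$.

**Step 1: Passing to a second sample.** Draw an independent sample $z'_1,\dots,z'_n$. For a fixed $f$, let $N_M$ and $N'_M$ count the points of the first and second sample that lie in cell $M$ and have $f=1$.

If $B$ is binomial with mean $\mu\le R$, then $(B-2R)_+\le(B-\mu)^2/R$. Hence $\mathbb E\min\{B,2R\}\ge\mu(1-1/R)$. The variable $N'_M$ stochastically dominates $\mathrm{Bin}(n,\min\{a_M(f),r\})$. Summing over $M$ and using $\sum_Ma_M(f)\le1$ gives

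$$\sum_M\min\{a_M(f),r\}\le\frac1R+\frac1n\,\mathbb E\sum_M\min\{N'_M,2R\}.$$

Consequently,

$$\mathbb E\,\Xi\le\sqrt{d/n}+\frac1n\,\mathbb E\sup_f\sum_M\big(\min\{N'_M,2R\}-N_M\big).\tag{6}$$

**Step 2: Making the cap symmetric.** Let $\omega_M=\min\{1,4R/(N_M+N'_M)\}$, with $\omega_M=1$ if both counts vanish. Dropping the subscript, we claim that

$$\min\{N',2R\}-N\le\omega(N'-N).\tag{7}$$

If $\omega=1$ or $N'\le N$, the left side is at most $N'-N\le\omega(N'-N)$. Otherwise the right side is positive, which settles the case $N\ge2R$. In the remaining case, the right side equals $4R-2\omega N\ge4R-2N\ge2R-N$.

Let $X$ consist of all $2n$ sample points, and define $\tilde f:X\to[0,1]$ by $\tilde f=\omega_Mf$ on cell $M$. Exchanging $z_i$ and $z'_i$ does not change any $\omega_M$. So by (7), the expectation on the right of (6) is at most

$$\mathbb E\sup_f\sum_{i=1}^n\sigma_i\big(\tilde f(z'_i)-\tilde f(z_i)\big),\tag{8}$$

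where the $\sigma_i$ are independent uniform signs.

On each cell, $f\mapsto\tilde f$ is the radial retraction onto the $\ell_1$ ball of radius $4R$. This retraction is $2$-Lipschitz. Indeed, if $\|u\|_1\ge\|u'\|_1$, then the scaling factors satisfy $\omega\le\omega'$ and $\omega'\|u'\|_1\le\omega\|u\|_1$, so

$$\|\omega u-\omega'u'\|_1\le\omega\|u-u'\|_1+(\omega'-\omega)\|u'\|_1\le2\omega\|u-u'\|_1.$$

The ball has diameter $8R$. Summing over the cells therefore gives

$$\|\tilde f-\tilde f'\|_2^2\le\|\tilde f-\tilde f'\|_1\le2\rho_{4R}(f,f').\tag{9}$$

**Step 3: Chaining.** Fix $X$. If $2n<16dR$, the supremum in (8) is at most $n\le8dR$. Otherwise put $t_j=2n\cdot2^{-j}$, and let $J$ be the largest index with $t_J\ge16dR$.

For $0\le j\le J$, choose a maximal subset $\mathcal W_j$ of $\mathcal F|_X$ with pairwise distances $\rho_{4R}>t_j$. Then $|\mathcal W_0|=1$, and Lemma A.2 gives $\ln|\mathcal W_j|\le Cd\,2^{j/2}$. Every $f$ is within distance $t_j$ of some $f_j\in\mathcal W_j$. Write

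$$\tilde f=\tilde f_0+\sum_{j=1}^J(\tilde f_j-\tilde f_{j-1})+(\tilde f-\tilde f_J).$$

The first term does not depend on $f$ and contributes zero to (8). By (9), the last term contributes at most $2t_J<64dR$.

The $j$th increment has squared Euclidean norm at most $2(t_j+t_{j-1})=6t_j$, and takes at most $|\mathcal W_j||\mathcal W_{j-1}|$ values. For a finite set $A\subset\mathbb R^n$, the standard maximal inequality states that

$$\mathbb E\max_{a\in A}\langle\sigma,a\rangle\le\max_{a\in A}\|a\|_2\sqrt{2\ln|A|}.$$

So the $j$th increment contributes at most $C\sqrt{t_jd\,2^{j/2}}\le C\sqrt{nd}\,2^{-j/4}$. Summing over $j$ bounds (8) by $C(dR+\sqrt{nd})$. Together with (6), this proves (5). $\square$

### A.2 Proof of Theorem 3.3

Put $r=2L/n$ and $\Delta=\sqrt{(d+\ln(1/\delta))/n}$. Condition on $\mathcal T_1$, so that $h$ is fixed. Call round $t$ a *promotion* if $\xi_t=1$.

**Step 1: Bounding the loss by the number of promotions.** Consider the randomized classifier that flips $h(g)$ with probability $\min\{1,V_t(g)\}$. Let $\lambda_t$ be its probability of error on $(g_t,y_t)$. For $\xi_t=-1,+1,0$, this probability is $\min\{1,V_t(g_t)\}$, $1-V_t(g_t)$ and $0$, respectively. In each case,

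$$\lambda_t\le\mathbb 1(\xi_t=1)-\xi_tV_t(g_t).$$

Let $w_t(M,y)$ denote the weights before round $t$, and put $W_t=\sum_{(M,y)}w_t(M,y)/\eta_M\ge0$. The update gives $W_{t+1}-W_t=\xi_tV_t(g_t)$. Also $W_1\le2L$, since $b_M\ge1$. Hence

$$\sum_t\lambda_t\le|\{t:\xi_t=1\}|+2L.\tag{10}$$

**Step 2: Counting the promotions on one explanation.** Fix an explanation $M$. Among the rounds with $\Psi(g_t)=M$, let $U_M$ count the promotions, $E_M$ the errors of $h$, and $Q_M$ the rounds with $y_t\ne y_M^*$. Clearly $U_M\le E_M$. If $\eta=\eta_M\le1/2$, we claim that also

$$U_M\le(1+2\eta)Q_M+2L.\tag{11}$$

By Condition 1, the patch $(M,y_M^*)$ fires in round $t$ exactly when $\Psi(g_t)=M$ and $h(g_t)\ne y_M^*$. Suppose that its weight is increased $A$ times and decreased $D$ times. The weight starts at most $1$ and is increased only when it is below $1$, so it never exceeds $e$. Thus

$$A\ln(1+\eta)\le b_M+D\ln\frac1{1-\eta}.$$

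We have $\ln(1+\eta)\ge\eta/2$. By concavity of the logarithm,

$$\ln\frac1{1-\eta}=\ln\Big(1+\frac{\eta}{1-\eta}\Big)\le\frac{\ln(1+\eta)}{1-\eta}\le(1+2\eta)\ln(1+\eta).$$

It follows that $A\le2L+(1+2\eta)D$.

In each of the $D$ rounds that decrease the weight, $y_t=h(g_t)\ne y_M^*$. In each of the $U_M-A$ promotions in which the patch does not fire, $y_t\ne h(g_t)=y_M^*$. These rounds are distinct, so $D+U_M-A\le Q_M$. Therefore $U_M\le Q_M+2\eta D+2L$, and (11) follows because $D\le Q_M$.

**Step 3: Passing to the statistical error.** Let $\mathcal J=\{M:err_M(h)>\beta_M+r\}$. This set is finite and does not depend on $\mathcal T_2$. Every $M\in\mathcal J$ has $\eta_M\le1/2$, since otherwise $\beta_M=p_M\ge err_M(h)$. Define

$$\phi(g,y)=\begin{cases}(1+2\eta_M)\,\mathbb 1(y\ne y_M^*)&\text{if }\Psi(g)=M\in\mathcal J,\\ \mathbb 1(h(g)\ne y)&\text{otherwise.}\end{cases}$$

Use (11) for $M\in\mathcal J$, and $U_M\le E_M$ for all other $M$. Then (10) gives

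$$\frac1n\sum_t\big(\lambda_t-\phi(g_t,y_t)\big)\le r(|\mathcal J|+1).$$

The summands lie in $[-2,1]$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/4$,

$$\frac1n\sum_t\mathbb E[\lambda_t\mid\text{earlier rounds}]\le\mathbb E_P\phi+r|\mathcal J|+r+C\Delta.\tag{12}$$

The left side of (12) is the error of the classifier that flips $h(g)$ with probability $\overline V(g)$. It therefore equals $\int_0^1err_P(f_\tau)\,d\tau$. By the choice of $\mathcal J$,

$$\mathbb E_P\phi+r|\mathcal J|=\sum_M\min\{err_M(h),\beta_M+r\}\le\sum_M\beta_M+\sum_M\min\{err_M(h),r\}.\tag{13}$$

**Step 4: Combining the estimates.** We now drop the conditioning on $\mathcal T_1$. Each of the following holds with probability at least $1-\delta/4$.

- By Proposition 3.1, the last sum in (13) is at most $err_{\mathcal T_1}(h)+C(dr+\Delta)$.
- By the choice of $h$, and Hoeffding's inequality for one fixed member of $\mathcal H$ within $\Delta$ of the infimum, $err_{\mathcal T_1}(h)\le\inf_{h'}err_P(h')+C\Delta$.
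- The sets $\{\overline V>\tau\}$ are nested, so the class $\{f_\tau\}$ has VC dimension at most $1$. It is independent of $\mathcal T_3$. The classical VC bound therefore gives $err_P(f)\le\inf_\tau err_P(f_\tau)+C\Delta$.

The infimum over $\tau$ is at most the integral over $\tau$. Combining these three estimates with (12) and (13) proves the theorem. $\square$

### A.3 Proof of Theorem 3.4

A graph of size $k$ has at most $2k$ vertices. It can be described by $k$ pairs from $[2k]^2$, where $(i,i)$ stands for an isolated vertex, together with $2k$ features. So there are at most $(2qk)^{2k}$ such graphs. For $|M|=k$, put $\pi(M)=2^{-k}(2qk)^{-2k}$. These weights total at most $1$, and

$$b_M\le5|M|\ln(2q|M|).$$

*Expected size at most $s$.* Put $t=4s/\gamma$ and $L=40s\ln(2qt)/\gamma$. In both cases of its definition, $\beta_M\le\nu_M+p_M\min\{1,2\eta_M\}$. By Markov's inequality, the explanations of size greater than $t$ have total probability at most $\gamma/4$. Hence

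$$\sum_M\beta_M\le\zeta+\frac\gamma4+\frac{10\ln(2qt)}{L}\sum_Mp_M|M|\le\zeta+\frac\gamma2.$$

*Size at most $s$.* Put $L=20\epsilon s\ln(2qs)/\gamma$. Every explanation of positive probability has $\eta_M\le\gamma/(4\epsilon)\le1/4$. Hence

$$\sum_M\beta_M\le\Big(1+\frac{\gamma}{2\epsilon}\Big)\zeta\le\zeta+\frac\gamma2.$$

In both cases, Theorem 3.3 bounds the excess error by $\zeta+\gamma=\epsilon$ once

$$n\ge C\left(\frac{dL}{\gamma}+\frac{d+\ln(1/\delta)}{\gamma^2}\right).$$

Substituting the two values of $L$ gives the two bounds. $\square$

### A.4 Proof of Theorem 4.2

**Lemma A.3 (Rigidity).** *If $S\subseteq S'$, then $\Gamma(S)$ is an induced subgraph of $\Gamma(S')$. Conversely, if $\Gamma(S')$ contains a copy of $\Gamma(S)$, induced or not, then $S\subseteq S'$.*

*Proof.* The first statement is clear. For the second, note that every frame edge lies in a triangle of the frame. No edge at a connector lies in a triangle, because the two neighbors of a connector are not adjacent. So any embedding maps the frame edges injectively to frame edges, and thus restricts to an automorphism of the frame.

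This automorphism fixes the hub, which is the only vertex of degree greater than $4$ in the frame. Once the hub is removed, $x_{3v+3}$ is the only vertex of degree $1$, and each $x_i$ with $i\ge2$ is determined by its distance from $x_{3v+3}$. So all these vertices are fixed.

A connector must therefore map to a connector with the same neighbors and the same feature, that is, to itself. $\square$

The lemma shows that the graphs $g_{T,i,j}$ are pairwise non-isomorphic. It also gives (1), because distinct tags are incomparable as sets.

The next lemma is a version of the classical argument of Ehrenfeucht et al. (1989).

**Lemma A.4 (Unseen Labels).** *Consider a distribution on graphs that spreads mass $5\gamma$ uniformly over $D$ graphs, spreads mass $2\zeta$ uniformly over $N$ others, and puts the rest on one further graph. Suppose that $m\le D/(20\gamma)$ and $N>4m\zeta/\gamma$. If $\zeta=0$, the $N$ graphs may be omitted. Then, for every rule that receives $m$ labeled samples, some deterministic labeling makes its error exceed $\epsilon$ with probability at least $1/4$.*

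*Proof.* Label the graphs by independent fair bits. The expected number of draws from the first $D$ graphs is at most $D/4$. So with probability at least $1/2$, at most $D/2$ of them are seen. On this event, the unseen graphs have mass at least

$$\tfrac52\gamma+2\zeta(1-m/N)>2\gamma+2\zeta=2\epsilon.$$

Condition on the training set and the output of the rule. Flipping all unseen labels preserves their distribution, and exchanges the correctly and incorrectly classified unseen mass. So with conditional probability at least $1/2$, at least half of the unseen mass is misclassified. The failure probability is thus at least $1/4$ on average over labelings, and hence for some labeling. $\square$

**Parts (i) and (ii).** In both parts $v\ge2$. Take the $D=kv\ell$ graphs of Example 4.1. Add the complete graph $K_5$ and graphs $O_1,\dots,O_N$, where $O_i$ is the disjoint union of the octahedron $O=K_{2,2,2}$ and a path with $i$ edges. All added vertices have feature $1$. For any labeling of these graphs, extend the explainer of Example 4.1 by $\Psi(K_5)=K_5$ and $\Psi(O_i)=O$.

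Condition 1 continues to hold, for the following reasons.

- From $\Gamma(S)$, delete the connectors and then $x_{3v+3},\dots,x_3$ in this order. Each vertex has degree $2$ when it is deleted, and $K_4$ remains. So $\Gamma(S)$ contains neither of the $4$-regular graphs $K_5$ and $O$.
- Each $M_{T,A}$ has a vertex of degree greater than $4$, so it occurs in neither $K_5$ nor $O_i$.
- Finally, $K_5\not\subseteq O_i$ and $O\not\subseteq K_5$.

There are at most $2k+2\le d$ explanations, so $VC_{EA}(\mathcal H_{all},\Psi)\le d$.

Use the distribution of Lemma A.4, with mass $5\gamma$ on the graphs $g_{T,i,j}$, mass $2\zeta$ on the graphs $O_i$, and the rest on $K_5$. Only the explanation $O$ can occur with both labels. It contributes at most $2\zeta\cdot\frac12$ to the sum in Definition 2.2, so the problem is $(\Psi,\zeta)$-invariant. In part (i),

$$\mathbb E|\Psi(G)|\le12+5\gamma\cdot14v\le s.$$

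In part (ii), every explanation has size at most $14v\le s$.

So every labeling gives a problem admitted by Definition 2.4, and $\mathcal H_{all}$ contains a classifier with zero error on it. Since $N$ can be taken arbitrarily large, Lemma A.4 shows that more than $kv\ell/(20\gamma)$ samples are needed.

Here $k\ge d/5$ and $\ell\ge\frac12\log_2(qv)$. In part (i), $v\ge s/(280\gamma)$. In part (ii), $v\ge s/28$. As $qv\ge2$, both bounds follow.

**Part (iii).** Put $N=\lceil\epsilon^{-3}\rceil$. Take $dN$ distinct tags $T$, and let each graph $\Gamma(T)$ be its own explanation. These graphs have size at most $14v\le s$, and Condition 1 holds by Lemma A.3.

Divide the graphs into $d$ groups of size $N$. Let $\mathcal H$ consist of the classifiers that are constant on each group and equal to $0$ on all other graphs. Then $VC_{EA}(\mathcal H,\Psi)=d$, and $m_{AG}^{\max}\ge m_{EA}$ by definition.

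Write the labels as $\pm1$, and put $\alpha=24\epsilon\le1/2$. Draw a uniform sign for each group, and let $\sigma_g$ be the sign of the group of $g$. Given the signs, draw independent labels $y_g$ with mean $\alpha\sigma_g$. The uniform distribution $P$ on the pairs $(g,y_g)$ is $(\Psi,0)$-invariant.

Suppose that a rule receives $m\le d/(128\alpha^2)$ samples, and let $f(g)\in[-1,1]$ be the mean prediction of its output on $g$. Comparing with the member of $\mathcal H$ that predicts $\sigma_g$, its excess error is at least

$$\frac1{2dN}\sum_g(\sigma_g-f(g))\,y_g=\frac\alpha2Z+\frac1{2dN}\sum_g(\sigma_g-f(g))(y_g-\alpha\sigma_g),\tag{14}$$

where $Z=\frac1{dN}\sum_g(1-f(g)\sigma_g)\in[0,2]$.

In the last term of (14), the seen graphs contribute at most $2m/(dN)<\epsilon$ in absolute value. Given the signs, the sample and $f$, the contribution of the unseen graphs has mean zero and variance at most $1/(dN)\le\epsilon^3$. By Chebyshev's inequality, it exceeds $\epsilon$ in absolute value with probability at most $\epsilon$.

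It remains to bound $Z$. Condition on which graphs are sampled, and suppose that $n_j$ distinct graphs are seen in group $j$. The two possible laws of one label have Kullback–Leibler divergence $\alpha\ln\frac{1+\alpha}{1-\alpha}\le4\alpha^2$. By Pinsker's inequality, $\mathbb E[f(g)\sigma_g]\le\alpha\sqrt{2n_j}$ for each $g$ in group $j$. Averaging over the groups gives

$$\mathbb EZ\ge1-\alpha\sqrt{2m/d}\ge7/8.$$

Since $Z\le2$, it follows that $Z\ge1/4$ with probability at least $5/14$. In that case $\alpha Z/2\ge3\epsilon$. Therefore (14) exceeds $\epsilon$ with probability at least $5/14-1/48>1/4$, and the same holds for some fixed labeling. $\square$

### A.5 Proof of Corollary 4.3

Let $d=\sup_{\Psi\in\mathcal E}VC_{EA}(\mathcal H,\Psi)$. Choose $\Psi\in\mathcal E$ and $d$ shattered graphs with distinct explanations under $\Psi$. With any deterministic labeling, a distribution on these graphs is $(\Psi,0)$-invariant and is fitted perfectly by a member of $\mathcal H$. Since $\Psi$ is fixed, it carries no information about the labeling. Lemma A.4, with $D=d-1$ and $\zeta=0$, gives

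$$m_{EA}(\mathcal H,\Psi)>\frac{d-1}{20\epsilon}\ge\frac d{40\epsilon}.$$

By Theorem 3.4, MR-ERM needs at most $C(d/\epsilon)(1/\epsilon+s\ln(2qs))$ samples. This proves the first claim.

For the second claim, let $\mathcal H=\mathcal H_{all}$, and let $\mathcal E$ be the family of explainers in the proof of Theorem 4.2(ii), with $d=4$ and $\zeta=0$. Every explanation-agnostic rule needs $c\,s\ln(qs)/\epsilon$ samples for this family.

EA-ERM copies the label of a training graph whose explanation occurs in the test graph, whenever there is one. It therefore errs only on explanations absent from the training set. Their expected mass is $\sum_Mp_M(1-p_M)^m\le4/m$. By Markov's inequality, $m=\lceil20/\epsilon\rceil$ samples suffice. $\square$
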